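# Uniform Universal Approximation Implies Universal Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control family has the universal approximation property (UAP) if its flow maps approximate all orientation-preserving diffeomorphisms of $\mathbb R^d$ uniformly on compact sets. It has the universal interpolation property (UIP) if they fit exactly every finite data set with distinct inputs and distinct labels. Cai and Duan deduced UIP from UAP for symmetric families that are already known to interpolate locally. We prove that for $d\ge2$, UAP implies UIP for every family of Lipschitz vector fields. Approximation and interpolation can be achieved together, and $N$ points are fitted by training $Nd$ scalars in an otherwise frozen network, which is optimal. The implication extends to every composition-closed class of continuous maps with one nondegenerate trainable layer.

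For Lipschitz families we also give a necessary and sufficient condition for UIP that involves only approximate control. Approximation on all $k$-dimensional compact sets forces UIP exactly when $k\ge d-1$; for symmetric families and $d\ge3$, it does so exactly when $k\ge1$. Finally, for countable symmetric families with UAP and unrestricted depth, every path component of every strict sublevel set of the squared training loss contains an exact interpolant.

## 1. Introduction

When depth is read as time, a residual network becomes a control system
$$\dot x(t)=f_{\theta(t)}(x(t)),\qquad x(t)\in\mathbb R^d,$$
whose vector field is switched finitely many times within a control family $\mathcal F$. The expressive power of its flow maps has two standard measures. The universal approximation property (UAP) asks for approximate control of all points of a compact set. The universal interpolation property (UIP) asks for exact control of finitely many points.

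For a linear space of functions, uniform density implies exact interpolation, because a dense subspace of $\mathbb R^n$ is all of $\mathbb R^n$; see Deutsch [9]. This argument is not available for flow maps, whose reachable sets can be dense and still have measure zero.

Known proofs of UIP therefore use information about the vector fields. They verify a spanning or Lie rank condition [7, 8, 19], or construct the controls explicitly [21]. Agrachev and Sarychev [2] and Liu, Lü and Zuazua [18] obtain UIP from the density of a *linear space of vector fields*. For the flow maps themselves, Cheng, Li, Lin and Shen [7] asked how UAP and UIP are related, and showed that neither implies the other when approximation is measured in $L^p$.

The closest result to ours is due to Cai and Duan [5], who considered the uniform norm. They proved that UAP implies UIP under two further assumptions. The family must be symmetric, so that flows can be reversed. It must also have *local UIP*: for each $N$, some $N$-point configuration can be steered exactly to all nearby ones. Exactness thus remains a hypothesis, to be verified for each family and each $N$.

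In this paper we show that both assumptions can be dropped, and we determine how much approximation is needed. Our results, for $d\ge2$, are as follows.

1. UAP on a single ball yields exact interpolation of inputs in that ball, simultaneously with approximation and with the least possible number of trained scalars. Discrete, noninvertible architectures are covered, provided they have one nondegenerate trainable layer.
2. A Lipschitz control family has UIP if and only if it interpolates approximately in both time directions and can trace short displacements approximately.
3. For general Lipschitz families, approximation on sets of dimension $d-1$ implies UIP, and approximation in dimension $d-2$ does not. For symmetric ones, curves suffice, and for $d\ge3$ finite sets do not.
4. For countable symmetric families with UAP and unrestricted depth, an exact interpolant can be reached from any parameters without leaving their sublevel set of the loss. The homotopy groups of the small sublevel sets do not depend on the family.

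Section 2 gives the definitions, theorems and examples. Section 3 contains the proofs.

## 2. Notations and results

### 2.1. Control family and hypothesis space

Throughout, $d\ge2$. Let $\mathrm{Diff}_0$ be the group of smooth orientation-preserving diffeomorphisms of $\mathbb R^d$. Let $X_N\subset\mathbb R^{Nd}$ be the set of tuples $\mathbf x=(x_1,\dots,x_N)$ of distinct points. Maps of $\mathbb R^d$ act on tuples entry by entry.

**Definition 2.1 (Control family).** A *hypothesis space* is a set $\mathcal H$ of continuous maps $\mathbb R^d\to\mathbb R^d$ that is closed under composition. A *control family* is a set $\mathcal F$ of globally Lipschitz vector fields, and it is *symmetric* if $\mathcal F=-\mathcal F$. Its hypothesis space $\mathcal H(\mathcal F)$ consists of the maps
$$\varphi_\theta=\phi_{f_l}^{\theta_l}\circ\cdots\circ\phi_{f_1}^{\theta_1},\qquad f_j\in\mathcal F,\quad\theta_j\ge0,\tag{2.1}$$
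where $\phi_f^t$ is the flow of $f$. We call $(f_1,\dots,f_l)$ the *word* and $\theta$ the *durations*.

For a fixed word, $\varphi_\theta(x)$ and $\varphi_\theta^{-1}(x)$ are locally Lipschitz in $(\theta,x)$. The inverses of the maps in $\mathcal H(\mathcal F)$ form $\mathcal H(-\mathcal F)$.

**Definition 2.2 (Trainable layer).** Let $\Omega$ be compact. A *trainable layer* of $\mathcal H$ in $\Omega$ is a family $\gamma_t\in\mathcal H$, $0\le t\le1$, continuous in $(t,x)$, such that
$$\gamma_t(x)=\gamma_0(q)+A(x-q)+tv+o(|x-q|+t),\qquad\det A>0,\quad v\ne0,\tag{2.2}$$
at some point $q$ with $q,\gamma_0(q)\in\operatorname{int}\Omega$.

Examples are a bias $x+te_1$, a flow $\phi_f^t$ with $f(q)\ne0$, and a residual layer $x+tf(x)$ with $f$ continuous and $f(q)\ne0$.

### 2.2. Universal approximation and universal interpolation

**Definition 2.3 (UAP).** The space $\mathcal H$ has the $C(\Omega)$*-UAP* if every $g\in\mathrm{Diff}_0$ is a uniform limit on $\Omega$ of elements of $\mathcal H$. It has the *UAP* if this holds for every compact $\Omega$. For an integer $0\le k\le d$, it has the $k$*-UAP* if this holds for every compact set of finite $k$-dimensional Hausdorff measure.

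We attribute a property to $\mathcal F$ when $\mathcal H(\mathcal F)$ has it.

**Definition 2.4 (UIP and tracing).** The space $\mathcal H$ has the *UIP* if $\{h(\mathbf x):h\in\mathcal H\}$ contains $X_N$ for all $N$ and all $\mathbf x\in X_N$. It has the *approximate UIP* if these sets are dense.

An *output curve* of $\mathcal F$ is a curve $u\mapsto\varphi_{\theta(u)}(\mathbf p)$, $0\le u\le1$, with a fixed word, a fixed $\mathbf p\in X_N$, and Lipschitz durations $\theta(u)$.

The family $\mathcal F$ has the *tracing property* if, for all $N$, $\mathbf x\in X_N$ and $r>0$, there is a nonempty open set $V\subset X_N$ with the following property. For each $\mathbf z\in V$, there are output curves contained in the ball $B(\mathbf x,r)$ whose initial and final points are arbitrarily close to $\mathbf x$ and $\mathbf z$, respectively.

The $d$-UAP is the UAP, and the $0$-UAP is the approximate UIP. Unlike local UIP, the tracing property does not require any prescribed point to be reached exactly.

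### 2.3. Main results

**Theorem 2.5 (UAP $\Rightarrow$ UIP).** Let $\mathcal H$ have the $C(\Omega)$-UAP and a trainable layer $\gamma$ in $\Omega$. Let $\varepsilon>0$, $N\ge1$ and $m=Nd$. Let $\mathcal D$ be a set of pairs $(g,\mathbf x)\in\mathrm{Diff}_0\times(X_N\cap\Omega^N)$ that is compact when $g$ is measured in $C(\Omega)$.

Then there are $h_0,\dots,h_m\in\mathcal H$ such that the network
$$\Phi_t=h_m\circ\gamma_{t_m}\circ h_{m-1}\circ\cdots\circ h_1\circ\gamma_{t_1}\circ h_0\tag{2.3}$$
has the following property. For every $(g,\mathbf x)\in\mathcal D$, some $t\in[0,1]^m$ satisfies
$$\Phi_t(\mathbf x)=g(\mathbf x)\qquad\text{and}\qquad\|\Phi_t-g\|_{C(\Omega)}<\varepsilon .$$

For flow maps, a trainable layer is automatically present.

**Corollary 2.6.** Every control family with the UAP has the UIP. Moreover, all data sets in a given compact subset of $X_N\times X_N$ are fitted by a single word in which only $Nd$ durations vary.

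The number $Nd$ is optimal: with fewer varying durations, the labels reachable from a given input form a null set.

Every UAP theorem for a control family is therefore also a UIP theorem. For example, let $f$ be Lipschitz and let $\mathcal F_{\rm ass}(f)$ consist of $\pm f$ and all affine fields [5, 10]. Cai and Tai [6] recently proved that it has the UAP if and only if the weak divergence of $f$ is nonconstant. Theorem 2.5 applies to all these families.

Our second result identifies exactly what separates approximate from exact interpolation.

**Theorem 2.7 (Characterization of UIP).** Let $\mathcal F$ be a control family.

1. If $\mathcal F$ has the approximate UIP and the tracing property, then each $X_N$ contains an open dense set of labels that are reached exactly from every input.
2. $\mathcal F$ has the UIP if and only if it has the tracing property and both $\mathcal F$ and $-\mathcal F$ have the approximate UIP.

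This leads to sharp thresholds for the dimension of the sets on which approximation is required.

**Theorem 2.8 (Sharp dimension).** Let $0\le k\le d$.

1. The $k$-UAP implies the UIP for all control families if and only if $k\ge d-1$.
2. For symmetric control families, the $1$-UAP implies the UIP. If $d\ge3$, the $0$-UAP does not.

The negative statements come from two different mechanisms.

**Example 2.9.** Let $R=\{se_1:s\le0\}$. Let $\mathcal F$ consist of the constant field $e_1$ and all smooth fields with compact support in $\mathbb R^d\setminus R$. Then $\mathcal F$ has the $(d-2)$-UAP, but it cannot steer $e_1$ to $0$.

**Example 2.10.** Hector [14] constructed a smooth codimension-one foliation of $\mathbb R^3$ with all leaves dense. Multiply its leaves by $\mathbb R^{d-3}$, and let $\mathcal F$ consist of all smooth compactly supported fields tangent to the resulting leaves. Then $\mathcal F$ is symmetric and has the approximate UIP, but every point remains on its leaf.

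Our last result concerns the search for an interpolant. Let $f_1,f_2,\dots$ be globally Lipschitz fields, each occurring infinitely often in the sequence. Let $\Theta=\bigcup_l\mathbb R^l$ be the space of finitely supported real sequences, with the direct limit topology. Formula (2.1), now with durations of either sign, defines $\varphi_\theta$ for $\theta\in\Theta$. For $\mathbf x,\mathbf y\in X_N$ and $c>0$, put
$$\Theta_c=\{\theta\in\Theta:\ |\varphi_\theta(\mathbf x)-\mathbf y|^2<c\}.$$

**Theorem 2.11 (Sublevel sets of the loss).** Suppose that $\{\pm f_j\}$ has the UAP.

1. Every path component of $\Theta_c$ contains a parameter with $\varphi_\theta(\mathbf x)=\mathbf y$.
2. If $d\ge3$, then $\Theta_c$ is path connected.
3. If $2c\le\min_{i\ne j}|y_i-y_j|^2$, then $\pi_n(\Theta_c)\cong\pi_{n+1}(X_N)$ for all $n\ge0$. In particular, for $d=2$ the path components correspond to pure braids on $N$ strands.

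Statements of the first two kinds are known for sufficiently wide networks [20, 22]. Here the width is fixed, and only universality is assumed. The third statement has a known counterpart for smooth bracket-generating systems [3].

### 2.4. Discussion on the assumptions

The uniform norm in Corollary 2.6 cannot be replaced by an $L^p$ norm, and the converse of the corollary fails for volume-preserving families [7]. Theorem 2.5 needs a trainable layer: a finite vocabulary of maps can generate a space with the UAP [4], but a countable space cannot have the UIP.

The proof of Theorem 2.5 uses the $h_j$ only on $\Omega$, and uses $\gamma_t(x)$ only near $(0,q)$. It therefore also covers locally Lipschitz fields whose flows may blow up.

We give no bound on the depth of the frozen blocks $h_j$, since the UAP supplies no rate. Theorem 2.8 leaves one case open, namely symmetric families with $d=2$ and $k=0$.

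## 3. Proofs of the Theorems

### 3.1. Proof strategy and overview

**(1) Exactness via degree.** Under magnification, a trainable layer becomes a translation, and the UAP supplies both the magnification and arbitrary changes of coordinates. Hence $\mathcal H$ approximates continuous *families* of diffeomorphisms by continuous families. Brouwer degree then produces exact solutions. This use of degree is classical; compare Goto's proof of Yamabe's theorem [11] and the work of Agrachev and Sarychev on controllability in projections [1]. Magnifying a layer at a point of differentiability is a familiar device for narrow networks [5, 16].

**(2) Degree in place of rank.** For Theorem 2.7, we enlarge a family of reachable configurations one dimension at a time, as in Krener's accessibility argument [17]. That argument uses tangent spaces, which Lipschitz flows do not preserve. We measure dimension by degree instead.

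We use the standard properties of Brouwer degree and two consequences of the area formula. Let $F:[0,1]^k\to\mathbb R^k$ be Lipschitz. Then almost every value of $F$ has a finite preimage. If the image of $F$ has positive measure, then $F$ has an invertible derivative at some interior point.

### 3.2. Useful lemmas

Let $\mathrm{Diff}_c\subset\mathrm{Diff}_0$ be the group of time-one maps of smooth, compactly supported, time-dependent fields. Write $\tau_s(x)=x+se_1$. We often omit the sign $\circ$.

**Lemma 3.1 (Disc theorem [15, Chap. 8]).** Take finitely many disjoint closed ellipsoids in $\mathbb R^d$ and smooth orientation-preserving embeddings of them with disjoint images. Then one element of $\mathrm{Diff}_c$ extends all these embeddings.

In particular, every $g\in\mathrm{Diff}_0$ agrees on any given ball with an element of $\mathrm{Diff}_c$, and $\mathrm{Diff}_c$ is transitive on $X_N$. By rescaling, we can also fix the points of $\mathbf x\in X_N$ and prescribe derivatives of positive determinant there, using an element of $\mathrm{Diff}_c$ supported in arbitrarily small balls around them.

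**Lemma 3.2.** Let $\mathcal H,\Omega,\gamma$ be as in Theorem 2.5. For any $m\ge1$ and $g_0,\dots,g_m\in\mathrm{Diff}_0$, let
$$\Psi_s=g_m\tau_{s_m}g_{m-1}\cdots g_1\tau_{s_1}g_0,\qquad s\in[-S,S]^m.$$
For every $\eta>0$, there are a network (2.3) and a continuous map $s\mapsto t(s)\in[0,1]^m$ such that $\|\Phi_{t(s)}-\Psi_s\|_{C(\Omega)}<\eta$ for all $s$.

*Proof.* With $A,v,q$ from (2.2), choose a matrix $M$ with $\det M>0$ and $AMe_1=v$. Define elements of $\mathrm{Diff}_0$ by
$$\alpha_r(x)=q+rMx,\qquad\beta_r(y)=(rAM)^{-1}(y-\gamma_0(q))-Se_1.$$
By (2.2), as $r\downarrow0$,
$$\beta_r\gamma_{r(\sigma+S)}\alpha_r(x)=x+\sigma e_1+o(1),$$
uniformly for $|\sigma|\le S$ and $x$ in compact sets.

Substitute this expression for every translation in $\Psi_s$. Fix $r\le1/(2S)$ so small that the total error on $\Omega$ is below $\eta/2$, and that all outputs of the layers $\gamma$ lie in a compact subset of $\operatorname{int}\Omega$. The second requirement can be met because these outputs tend to $\gamma_0(q)$.

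The resulting map has the form (2.3), with $t_j=r(s_j+S)$ and with the fixed diffeomorphisms
$$\alpha_rg_0,\qquad\alpha_rg_j\beta_r\quad(0<j<m),\qquad g_m\beta_r$$
in place of the $h_j$. The first is evaluated on $\Omega$, and the others on a compact subset of $\operatorname{int}\Omega$. Replace each by an element of $\mathcal H$ that is close to it on $\Omega$. By uniform continuity, the additional error can be made smaller than $\eta/2$ for all $s$. ∎

**Lemma 3.3.** Let $\mathcal H,\Omega,\gamma$ be as in Theorem 2.5, and let $P$ be a compact metric space. Let $W(p,u,x)$ be a continuous field on $P\times[0,1]\times\mathbb R^d$, uniformly Lipschitz in $x$. Let $G_p$ be the time-one map of $dx/du=W(p,u,x)$. For every $\eta>0$, there are a network (2.3) of some length $m$ and a continuous $t:P\to[0,1]^m$ such that $\|\Phi_{t(p)}-G_p\|_{C(\Omega)}<\eta$ for all $p$.

*Proof.* Consider the fields $Y=e_1+Z$, where $Z$ is smooth and compactly supported with $\sup|Z|<1$. Each orbit of $Y$ crosses the hyperplane $e_1^\perp$ exactly once, transversally. Hence $\psi(s,x')=\phi_Y^s(0,x')$ belongs to $\mathrm{Diff}_0$, and $\phi_Y^s=\psi\tau_s\psi^{-1}$. The span of these fields contains all smooth compactly supported fields.

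Take a ball containing the unit neighborhood of all trajectories of $W$ that start in $\Omega$. By a partition of unity in $(p,u)$ and smoothing in $x$, approximate $W$ uniformly on this ball by a finite sum $\sum_ic_i(p,u)Y_i(x)$, with continuous $c_i$ and with $Y_i$ as above. Grönwall's inequality, applied with the Lipschitz constant of $W$, shows that the time-one maps are uniformly close on $\Omega$.

Fix this sum. Compose the flows $\phi_{Y_i}^{c_i(p,j/l)/l}$ over $i$, and then over $j=0,\dots,l-1$. This splitting scheme converges to the time-one map as $l\to\infty$, uniformly on $P\times\Omega$. For fixed $l$ it has the form $\Psi_{s(p)}$ with $s$ continuous, so Lemma 3.2 applies. ∎

For the next two lemmas, fix a control family $\mathcal F$ and an integer $N$. Put $n=Nd$ and $I=[0,1]$.

A $k$*-patch at* $\mathbf x\in X_N$ consists of

- a family $\sigma_t=\varphi_{\theta(t)}$, $t\in I^k$, with a fixed word and Lipschitz durations, and
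- a Lipschitz map $\pi:\mathbb R^n\to\mathbb R^k$,

such that $t\mapsto\pi(\sigma_t\mathbf x)$ has no zero on $\partial I^k$ and has nonzero degree at $0$. The identity counts as a $0$-patch. There is no patch with $k>n$, since $\pi(\mathbb R^n)$ is then a null set. Let $k_*$ be the largest $k$ for which a $k$-patch exists at some point of $X_N$.

The following lemma shows that if $k_*<n$, then output curves are locally confined to a null set.

**Lemma 3.4.** Suppose that $k_*<n$. Then there are $\mathbf x\in X_N$, $r>0$ and a compact null set $Z\subset\mathbb R^n$ with the following property. For each $\mathbf z\notin Z$, there is $\delta>0$ such that no output curve in $B(\mathbf x,r)$ starts in $B(\mathbf x,\delta)$ and ends in $B(\mathbf z,\delta)$.

*Proof.* Write $k=k_*$ and take a $k$-patch $(\sigma,\pi)$ at a point $\mathbf x$. After subtracting a small constant from $\pi$, we may assume that $t\mapsto\pi(\sigma_t\mathbf x)$ has finitely many zeros. Choose $r$ such that
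$$\pi(\sigma_t\mathbf x')\ne0\qquad\text{for all }t\in\partial I^k,\ \mathbf x'\in B(\mathbf x,r).\tag{3.1}$$
Define
$$C=\{\sigma_t\mathbf x:\ \pi(\sigma_t\mathbf x)=0\},\qquad Z=\{\sigma_t^{-1}\mathbf c:\ t\in I^k,\ \mathbf c\in C\}.$$
The set $C$ is finite and nonempty. Thus $Z$ is a finite union of Lipschitz images of $I^k$, so it is compact and null.

Let $\mathbf z\notin Z$. Then $a=\min_t\operatorname{dist}(\sigma_t\mathbf z,C)$ is positive. Put $\rho=\operatorname{dist}(\cdot,C)-a/2$. By compactness, there is $\delta>0$ such that for all $t\in I^k$,
$$\begin{aligned}\mathbf x'\in B(\mathbf x,\delta)\ \text{ and }\ \pi(\sigma_t\mathbf x')=0\quad&\Longrightarrow\quad\rho(\sigma_t\mathbf x')<0,\\ \mathbf z'\in B(\mathbf z,\delta)\quad&\Longrightarrow\quad\rho(\sigma_t\mathbf z')>0.\end{aligned}\tag{3.2}$$

Suppose that an output curve $\mathbf w(u)=\varphi_{\vartheta(u)}(\mathbf p)$ joins these two balls inside $B(\mathbf x,r)$. Consider
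$$F(t,u)=\bigl(\pi(\sigma_t\mathbf w(u)),\ \rho(\sigma_t\mathbf w(u))\bigr),\qquad(t,u)\in I^{k+1}.$$
First deform the last component linearly to $2u-1$. There is no boundary zero during this deformation, by (3.1) on $\partial I^k\times I$ and by (3.2) on $I^k\times\{0,1\}$. Next deform $\mathbf w(u)$ linearly to the constant $\mathbf x$ in the first component. Again there is no boundary zero, by (3.1) and because $2u-1\ne0$ at $u=0,1$.

So $F$ has the same degree as $(t,u)\mapsto(\pi(\sigma_t\mathbf x),2u-1)$, and this degree is nonzero. The family $\sigma_t\varphi_{\vartheta(u)}$ and the map $(\pi,\rho)$ therefore form a $(k+1)$-patch at $\mathbf p$. This contradicts the definition of $k_*$. ∎

**Lemma 3.5.** Let $(\sigma,\pi)$ be an $n$-patch at $\mathbf x$, and put $e(t)=\sigma_t\mathbf x$. There is an interior point $t^0\in I^n$ such that $e$ has degree $\pm1$ at $e(t^0)$ on every sufficiently small ball centered at $t^0$.

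*Proof.* The image of $\pi\circ e$ contains a neighborhood of $0$. Since $\pi$ is Lipschitz, the image of $e$ has positive measure. Hence $e$ has an invertible derivative at some interior point $t^0$. On small spheres about $t^0$, the linear homotopy from $e(t)-e(t^0)$ to $De(t^0)(t-t^0)$ does not vanish. ∎

### 3.3. Proof of Theorem 2.5 and Corollary 2.6

*Proof of Theorem 2.5.* We first treat one pair $(g,\mathbf x)$, and then place finitely many such constructions in one network.

**Step 1.** Fix $(g,\mathbf x)\in\mathcal D$. Choose a basis $\mathbf v^1,\dots,\mathbf v^m$ of $(\mathbb R^d)^N$ such that $\mathbf v^1=(e_1,\dots,e_1)$ and every entry $v_i^j\in\mathbb R^d$ is nonzero. Note that $m\ge2$.

By Lemma 3.1 and the remarks after it, there are $k_1=\mathrm{id},k_2,\dots,k_m$ in $\mathrm{Diff}_c$ with
$$Dk_j(x_i)v_i^j=e_1\ \text{ for all }i,j,\qquad k_m(\mathbf x)=g(\mathbf x),\qquad\|k_m-g\|_{C(\Omega)}<\varepsilon.$$
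To obtain $k_m$, cut off $g$ outside a large ball and then adjust its derivatives in very small balls around the $x_i$.

Put $g_j=k_{j+1}k_j^{-1}$ and
$$\Psi_s=\tau_{s_m}g_{m-1}\cdots g_1\tau_{s_1}=k_m\,(k_m^{-1}\tau_{s_m}k_m)\cdots(k_1^{-1}\tau_{s_1}k_1).$$
Then $\Psi_0=k_m$. The derivative of $\Psi_s(\mathbf x)$ with respect to $s_j$ at $s=0$ has entries $Dk_m(x_i)v_i^j$, and these $m$ vectors form a basis. So on a small closed ball $D$ about $0$, the map $s\mapsto\Psi_s(\mathbf x)-g(\mathbf x)$ has degree $\pm1$ at $0$, and $\|\Psi_s-g\|_{C(\Omega)}<\varepsilon$.

Both facts survive small uniform perturbations. Hence there are $\eta>0$ and a neighborhood $\mathcal N$ of $(g,\mathbf x)$ in $\mathcal D$ with the following property.

> $(\ast)$ Let $\widetilde\Psi_s$, $s\in D$, be a continuous family within $\eta$ of $\Psi_s$ on $\Omega$. For each $(g',\mathbf x')\in\mathcal N$, some $s\in D$ satisfies $\widetilde\Psi_s(\mathbf x')=g'(\mathbf x')$ and $\|\widetilde\Psi_s-g'\|_{C(\Omega)}<\varepsilon$.

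**Step 2.** Cover $\mathcal D$ by finitely many such neighborhoods, indexed by $\ell=1,\dots,L$, with data $g_j^\ell,\Psi^\ell,D^\ell,\eta^\ell$. Choose $b$ so that $B(0,b)$ contains the supports of all $g_j^\ell$, and all intermediate images of $\Omega$ in the compositions $\Psi_s^\ell$, $s\in D^\ell$.

The balls $B(3b\ell e_1,b)$ are disjoint. Let $\bar g_j\in\mathrm{Diff}_c$ equal $\tau_{3b\ell}\,g_j^\ell\,\tau_{-3b\ell}$ on the $\ell$-th ball, and the identity outside these balls. Define
$$\bar\Psi_s=\tau_{s_m}\bar g_{m-1}\cdots\bar g_1\tau_{s_1}.$$
The first parameter can select the $\ell$-th ball, and the last can translate back from it. Precisely, for $s\in D^\ell$,
$$\bar\Psi_{(s_1+3b\ell,\ s_2,\dots,s_{m-1},\ s_m-3b\ell)}=\Psi_s^\ell\qquad\text{on }\Omega.$$
Apply Lemma 3.2 to $\bar\Psi$, with $S$ large and $\eta=\min_\ell\eta^\ell$. Property $(\ast)$ gives the conclusion. ∎

*Proof of Corollary 2.6.* Let $\Omega$ be a closed ball containing all inputs, and let $q$ be its center. Some $f\in\mathcal F$ has $f(q)\ne0$; otherwise every flow map would fix $q$, contrary to the UAP. Thus $\phi_f^t$ is a trainable layer in $\Omega$.

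Given a data set $(\mathbf x^0,\mathbf y^0)$, choose $g^0\in\mathrm{Diff}_c$ with $g^0(\mathbf x^0)=\mathbf y^0$. Choose smooth bump functions $\chi_i$ with disjoint supports and $\chi_i=1$ near $y_i^0$. For $(\mathbf x,\mathbf y)$ near $(\mathbf x^0,\mathbf y^0)$, the map
$$g=\Bigl(\mathrm{id}+\sum_i\chi_i\cdot\bigl(y_i-g^0(x_i)\bigr)\Bigr)\circ g^0$$
belongs to $\mathrm{Diff}_0$, sends $\mathbf x$ to $\mathbf y$, and depends continuously on the data. A finite cover by compact neighborhoods of this kind yields a compact set $\mathcal D$, to which Theorem 2.5 applies. ∎

### 3.4. Proof of Theorem 2.7

Fix $N$.

*Part 1.* We have $k_*=n$. Otherwise, take $\mathbf x,r,Z$ from Lemma 3.4. The open set $V$ in the tracing property contains a point outside the null set $Z$, which contradicts that lemma.

Take an $n$-patch at a point $\mathbf x$, and take $e,t^0$ from Lemma 3.5. By stability of degree, there are open sets $U\ni\mathbf x$ and $U'\ni e(t^0)$ in $X_N$ such that every point of $U$ is sent to every point of $U'$ by some $\sigma_t$.

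By the approximate UIP, every input can be steered into $U$. It can therefore be steered exactly to every point of
$$O=\bigcup_{h\in\mathcal H(\mathcal F)}h(U').$$
This set is open because each $h$ is a homeomorphism, and it is dense by the approximate UIP.

*Part 2, sufficiency.* If $-\mathcal F$ also has the approximate UIP, then each $\mathbf y\in X_N$ satisfies $h^{-1}(\mathbf y)\in U'$ for some $h\in\mathcal H(\mathcal F)$. Hence $O=X_N$.

*Part 2, necessity.* Suppose that $\mathcal F$ has the UIP. Then so does $-\mathcal F$, and it remains to prove the tracing property.

We first show that $k_*=n$. Suppose not, take $\mathbf x,r,Z$ from Lemma 3.4, and fix $\mathbf p\in X_N$. Give $\mathcal F$ the topology of locally uniform convergence. The space
$$\mathcal W=\bigsqcup_{l\ge1}\bigl(\mathcal F\times[0,\infty)\bigr)^l$$
of words with durations is then second countable.

For $\omega=(f_j,\theta_j)_j\in\mathcal W$, write $\varphi_\omega$ for its flow map. By the UIP, there is $h\in\mathcal H(\mathcal F)$ with $h\varphi_\omega(\mathbf p)=\mathbf x$. Given $\omega'=(f_j',\theta_j')_j$ near $\omega$, replace the $j$-th factor of $\varphi_\omega$ by
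$$\phi_{f_j'}^{u\theta_j'}\circ\phi_{f_j}^{(1-u)\theta_j},\qquad0\le u\le1,$$
and compose with $h$. This gives an output curve from $\mathbf x$ to $h\varphi_{\omega'}(\mathbf p)$. By continuous dependence of flows on the field and the time, the curve stays in $B(\mathbf x,r)$ when $\omega'$ is close enough to $\omega$. Lemma 3.4 then forces its final point to lie in $Z$.

Thus $\omega'\maps to\varphi_{\omega'}(\mathbf p)$ sends a neighborhood of $\omega$ into the null set $h^{-1}(Z)$. Countably many such neighborhoods cover $\mathcal W$. So the set reachable from $\mathbf p$ is null, which contradicts the UIP.

Hence $k_*=n$, and we may take $e,t^0$ from Lemma 3.5. Given $\mathbf x'\in X_N$ and $r'>0$, choose $h\in\mathcal H(\mathcal F)$ with $h(e(t^0))=\mathbf x'$. For a small ball $D$ about $t^0$, the set $h(e(D))$ lies in $B(\mathbf x',r')$ and contains an open neighborhood $V$ of $\mathbf x'$. The images under $h\circ e$ of segments starting at $t^0$ are output curves from $\mathbf x'$ to all points of $V$. ∎

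**Remark 3.6.** The proof also shows that the UIP is automatically robust. Given $\mathbf p,\mathbf y\in X_N$, take an $n$-patch at $\mathbf x$ and choose $h_1(\mathbf p)=\mathbf x$ and $h_2(e(t^0))=\mathbf y$. On a small ball, $t\mapsto h_2\sigma_th_1(\mathbf p)$ has nonzero degree at $\mathbf y$. Every sufficiently fine Euler discretization of this family therefore also reaches $\mathbf y$ exactly. For $C^1$ fields, robustness of controllability goes back to Grasse [12].

### 3.5. Proof of Theorem 2.8

The $k$-UAP becomes stronger as $k$ increases. In view of Examples 2.9 and 2.10, only the two positive statements need proof.

*Part 1.* We show that the $(d-1)$-UAP implies the UAP; Corollary 2.6 then applies. Let $g\in\mathrm{Diff}_0$ and $\varepsilon>0$. Cover a given compact set by finitely many closed cubes $Q$, so small that each $g(Q)$ lies in a ball $B(a_Q,\varepsilon)$. Choose $h\in\mathcal H(\mathcal F)$ within $\varepsilon$ of $g$ on the union of their boundaries.

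Since $h$ is an open map, $|h-a_Q|$ attains its maximum over $Q$ on $\partial Q$. Therefore $|h-a_Q|\le2\varepsilon$, and $|h-g|\le3\varepsilon$ on each cube.

*Part 2.* By Theorem 2.7, it suffices to show that the $1$-UAP implies the tracing property. This step does not use symmetry.

Fix $\mathbf x\in X_N$ and $r>0$, and choose disjoint closed balls $B_i$ centered at the $x_i$. Let $V$ consist of the $\mathbf z\in B(\mathbf x,r)$ with $z_i\in\operatorname{int}B_i\setminus\{x_i\}$ for every $i$. Fix $\mathbf z\in V$.

Some $f\in\mathcal F$ is nonzero on an open set. Choose distinct points $p_1,\dots,p_N$ there, and matrices $A_i$ of positive determinant with $A_if(p_i)=z_i-x_i$. For $\lambda>0$, define
$$a_i(y)=x_i+\lambda^{-1}A_i(y-p_i).$$
Uniformly for $0\le u\le1$,
$$a_i\bigl(\phi_f^{\lambda u}(p_i)\bigr)=x_i+u(z_i-x_i)+O(\lambda).\tag{3.3}$$
For small $\lambda$, the ellipsoids $a_i^{-1}(B_i)$ are disjoint, and the $i$-th one contains the arc $\{\phi_f^{\lambda u}(p_i):0\le u\le1\}$. By Lemma 3.1, some $g\in\mathrm{Diff}_0$ equals $a_i$ on the $i$-th ellipsoid for every $i$.

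The arcs have finite length, so some $h\in\mathcal H(\mathcal F)$ approximates $g$ on their union as closely as we wish. By (3.3), the output curve $u\mapsto h\phi_f^{\lambda u}(\mathbf p)$ can be made arbitrarily close to $u\mapsto\mathbf x+u(\mathbf z-\mathbf x)$. This proves the tracing property. ∎

### 3.6. Proof for Examples 2.9 and 2.10

*Example 2.9.* The complement of $R$ is invariant under every forward flow of $\mathcal F$, so $e_1$ cannot be steered to $0$.

Let $g\in\mathrm{Diff}_0$, and let $K$ be a compact set of finite $(d-2)$-dimensional measure. The projection of $g(K)$ to $e_1^\perp$ is null. After an arbitrarily small translation of $g$, we may therefore assume that $g(K)\cap R=\emptyset$. Choose $T>0$ such that $K'=\tau_T(K)$ misses $R$. By Lemma 3.1, some $g'\in\mathrm{Diff}_c$ equals $g\tau_{-T}$ on $K'$. Let its generating field be supported in $\overline B(0,b)$.

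Take a smooth bump function $\chi\ge0$ that equals $1$ near the segment $[-2b,0]e_1$ and vanishes on $K'\cup g(K)$. Let $\psi$ be the time-$2b$ map of $-\chi e_1$. Then $\psi$ fixes $K'\cup g(K)$ pointwise, and $\psi(R)$ misses $\overline B(0,b)$.

Hence $\psi^{-1}g'\psi$ agrees with $g'$ on $K'$, and it is generated by a time-dependent field with compact support in $\mathbb R^d\setminus R$. Approximate this field by one that is piecewise constant in time, and precompose its flow with $\tau_T$. The resulting element of $\mathcal H(\mathcal F)$ approximates $g$ on $K$. ∎

*Example 2.10.* The flows preserve each leaf, and a leaf is a null set, so the UIP fails.

Let $\mathbf x,\mathbf y\in X_N$. Since the leaves are dense, we can choose $y_i'$ on the leaf of $x_i$ and arbitrarily close to $y_i$, with all $2N$ points $x_i,y_i'$ distinct.

Move the points one at a time. A leaf is connected and has dimension at least two, so it contains a path from $x_i$ to $y_i'$ that avoids the current positions of the other points. We may take this path to be a finite chain of segments in foliation charts. Each segment is traversed by a coordinate field tangent to the leaves, cut off to vanish at the other points. The composition of these flows sends $\mathbf x$ to $\mathbf y'$. ∎

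### 3.7. Proof of Theorem 2.11

Put $E(\theta)=\varphi_\theta(\mathbf x)$. We first prove an approximate homotopy lifting property.

> $(\ast\ast)$ Let $P$ be a cube. Let $\mathbf w:P\times I\to X_N$ and $\theta^0:P\to\Theta$ be continuous, with $E(\theta^0(p))=\mathbf w(p,0)$. For each $\varepsilon>0$, there is a continuous $\theta:P\times I\to\Theta$ with $\theta(p,0)=\theta^0(p)$ and $|E\circ\theta-\mathbf w|<\varepsilon$.

Using Bernstein polynomials in $u$, we may assume that $\partial_u\mathbf w$ exists and is continuous, without changing $\mathbf w(p,0)$. Let $\chi$ be a smooth bump function with $\chi(0)=1$ and sufficiently small support. The field
$$\sum_i\chi\bigl(z-w_i(p,u)\bigr)\,\partial_uw_i(p,u)$$
has time-$u$ maps $G_{p,u}$ satisfying $G_{p,0}=\mathrm{id}$ and $G_{p,u}(\mathbf w(p,0))=\mathbf w(p,u)$.

Let $\Omega$ be a closed ball containing the unit neighborhood of all points $w_i(p,u)$. After rescaling time, Lemma 3.3 applies with parameter space $P\times I$. It gives flow maps $\Phi_{p,u}$ uniformly close to $G_{p,u}$ on $\Omega$, with one fixed word and continuous durations.

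The homeomorphism $\Phi_{p,0}$ is close to the identity on $\Omega$. By Brouwer's theorem, its inverse is close to the identity at each $w_i(p,0)$. Hence $\Phi_{p,u}\Phi_{p,0}^{-1}$ sends $\mathbf w(p,0)$ close to $\mathbf w(p,u)$.

The compact set $\theta^0(P)$ lies in some $\mathbb R^l$. Since every field occurs infinitely often, we can append the word for $\Phi_{p,u}\Phi_{p,0}^{-1}$ after position $l$. At $u=0$, its two halves cancel exactly. They still cancel when all appended durations are multiplied by the same number in $[0,1]$. We use a short initial interval to increase this number from $0$ to $1$, and run $u$ from $0$ to $1$ in the remaining time. This proves $(\ast\ast)$.

Now let $U=X_N\cap B(\mathbf y,\sqrt c)$, so that $\Theta_c=E^{-1}(U)$. The set $U$ is path connected, being a ball with finitely many subspaces of codimension $d\ge2$ removed.

*Part 1.* Given $\theta^0\in\Theta_c$, join $E(\theta^0)$ to $\mathbf y$ by a path $\mathbf a(u)$ in $U$. For $p$ in a small cube $P\subset\mathbb R^{Nd}$ centered at $0$, the paths $\mathbf w(p,u)=\mathbf a(u)+up$ lie in $U$. Lift them by $(\ast\ast)$, starting from the constant $\theta^0$.

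For small $\varepsilon$, the lifts lie in $\Theta_c$, and $p\mapsto E(\theta(p,1))$ has degree one at $\mathbf y$. One of the lifted paths therefore ends at an exact interpolant.

*Parts 2 and 3.* For every base point in $\Theta_c$ and every $n\ge1$, the map
$$E_*:\pi_n(\Theta,\Theta_c)\longrightarrow\pi_n(X_N,U)$$
is bijective. We follow the usual argument for fibrations [13, Theorem 4.41], with $(\ast\ast)$ in place of exact lifting. Let $J\subset\partial I^n$ be the union of all faces but one.

For surjectivity, lift a representative $(I^n,\partial I^n,J)\to(X_N,U,*)$ approximately, starting from the constant lift on $J$. Since $U$ is open, an accurate enough lift sends the remaining face into $\Theta_c$. Its projection is linearly homotopic to the given representative through maps of triples.

For injectivity, lift a homotopy between two projected representatives approximately, starting from its given lift on $(I^n\times\partial I)\cup(J\times I)$. Again the remaining face is sent into $\Theta_c$, so the two representatives are homotopic.

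Since $\Theta$ is contractible, we obtain $\pi_{n-1}(\Theta_c)\cong\pi_n(X_N,U)$. For $d\ge3$, the space $X_N$ is simply connected, being the complement of finitely many subspaces of codimension $d$. Then $\pi_1(X_N,U)$ is a single point, which proves part 2. Under the hypothesis of part 3, $U$ is a ball, so $\pi_n(X_N,U)\cong\pi_n(X_N)$. ∎
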